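# Assessing a Causal Repair: The Exact Asymptotic Frontier in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal repair becomes easier to assess when it is allowed to be less accurate. Cheng, Liu and Xie (2026) posed this trade-off in a scalar Gaussian experiment and found the leading term of the *logarithm* of its minimax risk. We find the risk itself, up to a factor $1+o(1)$, under weaker assumptions. It is the maximum of two explicit terms, one for calibration and one for sign errors. The formula determines the critical value of $k\eta$, where $k$ is the diagnostic budget and $\eta$ the learning allowance, with additive error $o(1)$. Previously this value was known only within a diverging window. At the $1/k$ learning scale we obtain the limiting risk constant and the feasibility threshold. In the magnitude-rich regime, the attaining rule replaces hard abstention by a smooth gate. All results hold for fixed and adaptive sampling.

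## 1 Introduction

The gain of a trained correction depends on the size of the error being corrected and on whether the correction points the right way. Suppose that abundant auxiliary data measure the size, while only $k$ diagnostic observations carry the direction. Rare sign errors can then dominate the error in assessing the gain. A learner can suppress them by withholding doubtful repairs, at some cost in accuracy.

Cheng, Liu and Xie (2026), henceforth CLX, made this a minimax problem. They choose a learner and an assessor together, require learning MSE at most $\eta$, and study the smallest worst-case assessment MSE $\mathcal R_k(\eta)$. Let $E_k$ be the auxiliary precision, $U$ the largest residual variance, and $\ell_k=\log(1/(k^2E_k))$. Their main theorem states that

$$
\log\frac1{k^2\mathcal R_k(\eta_k)}=(1+o(1))\min\{\ell_k,\,2k\eta_k/U\} \tag{1}
$$

when $k^2E_k\to0$, $\eta_k\to0$ and $k\eta_k\to\infty$. They also show that the value of $k\eta$ needed for risk $O(E_k)$ lies within $O(\sqrt{\ell_k\log\ell_k})$ of a center $z_c$. They leave open the multiplicative size of the risk, the second-order threshold, and whether $z_c$ itself suffices.

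We answer all three questions. Our main result is an *asymptotic equivalent for the minimax risk* (Theorem 1). It needs only $kE_k\to0$, and it allows $\eta_k$ to stay bounded away from zero. It implies that the transition to auxiliary precision takes place over a bounded range of $k\eta$, located $(U/\sqrt2+o(1))\sqrt{\ell_k\log\ell_k}$ *below* $z_c$ (Theorem 2). The same method gives the constant in the $k^{-2}$ floor at learning accuracy of order $1/k$ (Theorem 3).

The proof has three parts. We solve the problem with known magnitude and find its least favorable magnitude. We transfer that solution to unknown nuisance parameters without losing a constant factor. Finally, we prove an information inequality for the random gain that gives the exact calibration cost for every feasible learner.

## 2 Experiment and joint decision problem

We use the model of CLX unchanged. The bounds $R,C_0>0$, $0<L<U$ and $\Delta\in[0,1/2]$ are known. The unknown parameter $q=(c,h,\tau,\zeta)$ satisfies

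$$
|c|\le C_0,\qquad |h|\le R,\qquad L\le\tau\le U,\qquad 0\le\zeta\le\Delta .
$$

Write $\theta=c+h$ and $V=\tau+h^2+\zeta$. There are three sources of data, with independent noise:

- an observational sample $O$ of $m$ pairs, with $Z_i\sim N(0,1)$ and $Y_i\mid Z_i\sim N(cZ_i,\tau)$;
- $n$ cheap responses $N(0,V)$;
- $k$ diagnostic responses $N(x\theta,V)$, with $|x|\le1$.

**Sampling classes.** Fixed sampling collects every response and uses $x=1$. An adaptive policy can choose the order and the assignments, randomize, and stop early. It must respect the caps $n$ and $k$ on every path.

**Reference and gain.** A given reference rule $b=b_m(O)$ obeys $|b|\le B$ and $\sup_q\mathbb E_q(b-c)^2\le A_{\rm ref}/m$. A learner outputs $a$ and an assessor outputs $g$. Both are functions of the transcript $\mathcal X$, which includes any random seeds. With $d=a-b$, the realized gain is

$$
G=(\theta-b)^2-(\theta-a)^2=2d(\theta-b)-d^2 .
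$$

**Joint risk.** Define

$$
\mathcal R_k(\eta)=\inf\Big\{\sup_q\mathbb E_q(g-G)^2:\ \sup_q\mathbb E_q(a-\theta)^2\le\eta\Big\}.
$$

The infimum is over $(a,g)$, and also over the policy in the adaptive class. We set $\inf\emptyset=\infty$. Limits are taken as $k\to\infty$. The quantities $m,n,\Delta,\eta$ may depend on $k$, and the other bounds are fixed. Put

$$
E_k=\Delta^2+\frac1{n+k}+\frac1m,\qquad \ell_k=\log\frac1{k^2E_k},\qquad z=k\eta .
$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbol $\sim$ between deterministic quantities means that their ratio tends to one.

## 3 The exact learning–assessment frontier

Two quantities determine the risk. The *calibration term* is

$$
N_k=\frac{\Delta^2}4+\frac{2(U+R^2)^2}{n+k}+\frac{2U^2+4R^2U}{m}\asymp E_k .
$$

For the *sign term*, put

$$
s=\frac{k\eta}{U+\eta},\qquad \kappa=\frac U{U+\eta}=1-\frac sk,\qquad
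u=\sqrt{\log\frac{\kappa^2s}{2\pi}},\qquad v=u+\frac{\Phi(-u)}{\phi(u)}, \tag{2}
$$

and define

$$
\Sigma_k(\eta)=\frac{16}{e}\,\eta^2\,\Phi\big(-2\sqrt s-v\big).
$$

**Theorem 1 (Exact frontier).** *Suppose $kE_k\to0$, $k\eta_k\to\infty$ and $\limsup\eta_k<R^2$. For both sampling classes,*

$$
\boxed{\ \mathcal R_k(\eta_k)\sim\max\Big\{\Big(1-\frac{\sqrt{\eta_k}}R\Big)^2N_k,\ \ \Sigma_k(\eta_k)\Big\}.\ }
$$

*In particular, if also $\eta_k\to0$, then*

$$
\mathcal R_k(\eta_k)\sim\max\Big\{N_k,\ \frac{8Uz}{e^2k^2}\exp\big(-2s-2v\sqrt s\big)\Big\}. \tag{3}
$$

Taking logarithms in (3) and keeping the leading term gives (1). Since $v\sim\sqrt{\log z}$, the next term of the sign exponent is $(2+o(1))\sqrt{z\log z/U}$. Its positive sign places the critical allowance below the center of CLX.

**Theorem 2 (Critical allowance).** *Suppose $k^2E_k\to0$ and $\ell_k=o(k)$. Let $z_c=U\ell_k/(2-\ell_k/k)$, and let $v_c$ be the value of $v$ at $\eta=z_c/k$, that is, at $s=\ell_k/2$. Define*

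$$
\ell^\star=\ell_k-v_c\sqrt{2\ell_k}+\log\frac{eU^2\ell_k^2E_k}{\pi N_k},\qquad
z^\star=\frac{U\ell^\star}{2-\ell^\star/k}.
$$

*For both sampling classes and every fixed $y\in\mathbb R$,*

$$
\frac{\mathcal R_k\big((z^\star+y)/k\big)}{N_k}\longrightarrow\max\{1,e^{-2y/U}\}. \tag{4}
$$

*Consequently:*

1. *$\mathcal R_k(\eta_k)=O(E_k)$ if and only if $k\eta_k\ge z^\star-O(1)$.*
2. *$z^\star=z_c-(U/\sqrt2+o(1))\sqrt{\ell_k\log\ell_k}$, and $\mathcal R_k(z_c/k)\sim N_k$.*
3. *At $\eta_k=U\ell_k/(2k)$, the ratio $\mathcal R_k(\eta_k)/N_k$ tends to $1$ if $\limsup\ell_k^3/(k^2\log\ell_k)<8$. It tends to $\infty$ if $\liminf\ell_k^3/(k^2\log\ell_k)>8$.*

Part 3 covers polynomial auxiliary budgets, for which CLX left the allowance $U\ell_k/(2k)$ undecided.

For bounded $k\eta$, the answer is expressed through a scalar *sign problem*, which also underlies Theorem 1. Let $\varsigma$ be a uniform sign and observe $X=\rho\varsigma+Z$, with $Z$ an independent standard normal. Define

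$$
T(\rho,p)=\inf\big\{4\,\mathbb E[\alpha^2(\hat\varsigma-\varsigma)^2]:\ \mathbb E(\alpha-\varsigma)^2\le p\big\},
$$

where $\alpha$ and $\hat\varsigma$ are real functions of $X$ and an independent seed. The minimizer is given in (5) below. Put

$$
F(x)=\sup_{\rho>0}\rho^4\,T(\rho,x/\rho^2),\qquad
x_*=\sup_{\rho>0}\rho^2e^{-\rho^2/2}\,\mathbb E\operatorname{sech}(\rho Z)\le\frac2e .
$$

**Theorem 3 (The constant in the floor).** *Suppose $k^2E_k\to0$ and $k\eta_k\to z_0<\infty$. For both sampling classes:*

1. *If $z_0>Ux_*$, then $k^2\mathcal R_k(\eta_k)\to U^2F(z_0/U)\in(0,\infty)$.*
2. *If $z_0<Ux_*$, then no learner is feasible for large $k$.*

In this regime, Theorem 1 of CLX gives the order $k^{-2}$ when $k\eta_k$ is a constant no smaller than $U+R^2+1/2$.

## 4 Soft abstention: construction and proof mechanism

In the sign problem, the posterior mean of $\varsigma$ is $t=\tanh(\rho X)$ and its posterior variance is $w=1-t^2$. For $\mathbb Ew\le p<1$, the optimal pair is

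$$
\hat\varsigma=t,\qquad \alpha_{\rho,p}(X)=\frac{t}{1+\lambda w}, \tag{5}
$$

where $\lambda\ge0$ is the unique value that makes the learning constraint an equality (Lemma 5).

We apply this rule with estimated inputs. Let $M$ be the diagnostic mean and $\widehat V$ the mean square of the cheap responses. Let $\hat\tau$ be the OLS residual sum of squares divided by $m-1$. Let $\hat c$ be the OLS slope, clipped to $[-C_0-1,C_0+1]$ after $\hat\tau$ has been computed. Put

$$
Q=\operatorname{clip}(\widehat V-\hat\tau-\Delta/2,\,0,\,R^2),\qquad \xi=\sqrt Q,\qquad
\widetilde V=\operatorname{clip}(\hat\tau,L,U)+Q .
$$

> **Algorithm 1 (Soft-abstention repair and gain report).**
>
> **Slack.** Set $\delta=(k^2E_k)^{1/6}$, $\eta'=(1-\delta)\eta$ and $\epsilon=(k\eta')^{-1/4}$.
>
> **Inactive zone.** If $Q\le\eta'$, return $(a,g)=(b,0)$.
>
> **Standardize.** Otherwise set $p=\eta'/Q$, $\rho=\xi\sqrt{k/\widetilde V}$ and $X=(M-\hat c)\sqrt{k/\widetilde V}$.
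>
> **Near zone.** If $Q\le(1+\epsilon)\eta'$, set $\alpha=\alpha_{\rho,p}(X)$.
>
> **Far zone.** If $Q>(1+\epsilon)\eta'$, set $\alpha=\{1-(1-\epsilon)\sqrt p\}\,\alpha_{\rho,\epsilon^2p}(X)$.
>
> **Output.** With $d=\xi\alpha$, return $a=b+d$ and $g=2d\{\hat c+\xi\tanh(\rho X)-b\}-d^2$.

When $k^2E_k\to0$, this rule is well defined and feasible for large $k$, and it attains Theorem 1. For Theorem 3 we use the near-zone formula whenever $Q>\eta'$. When $k^2E_k$ stays away from zero, soft thresholding suffices (Appendix D.3).

**Why a smooth gate?** Consider the hard gate that uses $\operatorname{sign}X$ when $|X|\ge\rho+x$ and abstains otherwise. Its learning error is at least $\Phi(x)$, and its cost is $16\Phi(-2\rho-x)$. At learning error $\Phi(x)$, rule (5) has a cost that is asymptotically smaller by the factor $e$ (Lemma 6).

**The least favorable magnitude.** At magnitude $r$ with $r^2=\eta/\Phi(x)$, the learner can afford to abstain with probability $\Phi(x)$. The tail distance $2\rho+x$ is then close to $2\sqrt s+x+\kappa\sqrt s\,\Phi(-x)$. This is smallest at $x=u$, where it equals $2\sqrt s+v$. Since $u\to\infty$, the optimal learner almost always abstains at the hardest magnitude.

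**Why a maximum rather than a sum?** Calibration error enters the gain multiplied by $d$. Sign errors matter only when $h^2/\eta$ is near one, and there $d/h$ is small in mean square. At larger magnitudes sign errors are negligible. The learner then spends its allowance on shortening the repair by about $\sqrt\eta$, which produces the factor $(1-\sqrt\eta/R)^2$.

**Adaptive sampling.** We use one result of CLX, their simulation inequality. For all budgets and allowances,

$$
\mathcal R_{\rm fix}(m,n+1,k;\eta)\le\mathcal R_{\rm ad}(m,n,k;\eta)\le\mathcal R_{\rm fix}(m,n,k;\eta). \tag{6}
$$

Their argument is recalled in Appendix A. One extra cheap response changes $E_k$ and $N_k$ by a factor $1+o(1)$ and leaves $\Sigma_k$ unchanged. It therefore suffices to treat fixed sampling.

## 5 The calibration term is the cost of the oracle target

CLX also study the fitted oracle potential $A=(\theta-b)^2$, and find the order of its minimax assessment risk $\mathcal R(A)$. Our bounds give the constant.

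**Proposition 4.** *If $kE_k\to0$, then $\mathcal R(A)\sim N_k$ for both sampling classes.*

In the setting of Theorem 2, $z^\star$ is thus the point, up to $o(1)$, at which realized gain becomes as easy to assess as oracle potential.

## 6 Scope

The results are asymptotic, and we give no rate for the relative error. They concern the experiment of Section 2, with known geometry, a common experimental variance and pathwise caps. They do not guarantee a positive realized gain.

Some restriction on $E_k$ and $\eta_k$ is needed in Theorem 1. If $kE_k\to\infty$, Theorem 1 of CLX gives risk $O(1/k)=o(N_k)$. If $\liminf\eta_k>R^2$ and $m\to\infty$, the choice $a=b$ is eventually feasible and the risk is zero. We do not treat the boundary $z_0=Ux_*$, or constants for bounded $k\eta_k$ when $k^2E_k\not\to0$.

## 7 Relation to prior work

**Assessing a learned rule.** The closest work is CLX. The model and the joint criterion are theirs. So are the use of diagnostic abstention, the lower-bound pair $h=\pm r$ with its posterior-variance identity, and the simulator behind (6). We solve the constrained problem on that pair exactly, optimize over $r$, and prove matching bounds with unknown nuisance parameters. Earlier work on estimating a realized loss includes Fourdrinier and Wells (2012) and Cai and Guo (2018). Gastpar et al. (2023) prove a trade-off between learnability and estimability in classification.

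**Rejection and erasure.** Likelihood-ratio rejection rules go back to Forney (1968) and Chow (1970). Tan and Moulin (2014) and Hayashi and Tan (2014) study refined asymptotics for decoding with erasures. Ndaoud, Radchenko and Rava (2024) find an exponent-level transition for selective classification in a symmetric Gaussian mixture. Those problems have discrete actions. Ours has a real-valued action and an adversarial signal strength, which account for the factor $1/e$ and the shift $v$.

**Information inequalities.** The calibration bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). It adds a second test variable with conditional mean zero, as in Weinstein and Weiss (1988). Shortening a repair by a fixed amount is a limited-translation rule in the sense of Efron and Morris (1971).

## 8 Conclusion

Under the conditions of Theorem 1, the minimax risk of assessing a jointly chosen repair is asymptotically the larger of a calibration cost and a sign cost. Both have closed forms, and they arise at different effect sizes. Their crossing gives the critical allowance. Exact constants remain open when the diagnostic mean is as informative as the auxiliary data.

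## A Proof guide

Appendix B analyzes the sign problem. Appendices C and D prove the lower and upper bounds, and Appendix E combines them.

We drop the subscript $k$ from $E,N,\ell,\eta,\Sigma$ and $\mathcal R$. The norm $\|\cdot\|_j$ is the $L_j$ norm. The positive constants $C,c_1,c_2$ may change from line to line and do not depend on $k$ or $q$. Inequalities are asserted for large $k$.

Each conclusion can be checked along subsequences, so we distinguish three regimes.

- **(I)** $k^2E\to0$, $z\to\infty$ and $\limsup\eta<R^2$.
- **(II)** $k^2E\to0$ and $z\to z_0\in(Ux_*,\infty)$.
- **(III)** $kE\to0$, $k^2E$ has a limit in $(0,\infty]$, $z\to\infty$ and $\limsup\eta<R^2$.

In all three, $m/k\to\infty$ and $n/k\to\infty$. Define

$$
\rho(r)^2=\frac{kr^2}{U+r^2},\qquad
S(\eta)=\sup_{0<r\le R}r^4\,T\big(\rho(r),\eta/r^2\big),\qquad
\mathcal M(\eta)=\max\{(1-\sqrt\eta/R)^2N,\ S(\eta)\}.
$$

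We will show that $\mathcal R(\eta)\sim\mathcal M(\eta)$ in each regime.

**The simulator of CLX.** Rotate the $k$ direct diagnostics into one stored variable $N(\varrho\theta,V)$, with $\varrho=\sqrt k$, and $k-1$ centered variables. Together with $n+1$ cheap responses, this supplies $n+k$ independent $N(0,V)$ variables. A request with mean zero receives one of them. For a request with mean $x\theta$, $x\ne0$, rotate the stored variable with an unused centered one, through an angle with cosine $x/\varrho$. Given the history, the two outputs are independent, with laws $N(x\theta,V)$ and $N(\sqrt{\varrho^2-x^2}\,\theta,V)$. Release the first and store the second. We have $\varrho\ge1$ as long as a diagnostic remains, so every request can be served. This reproduces the law of the adaptive transcript with $O$ unchanged, and gives the left inequality in (6). The right inequality holds because fixed sampling is a policy.

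## B The sign problem

### B.1 Exact solution and tail asymptotics

The density of $X$ is $\phi(x)e^{-\rho^2/2}\cosh(\rho x)$. Hence

$$
\operatorname{mmse}(\rho):=\mathbb Ew=e^{-\rho^2/2}\,\mathbb E\operatorname{sech}(\rho Z)\le e^{-\rho^2/2},
$$

and $x_*=\sup_\rho\rho^2\operatorname{mmse}(\rho)$.

**Lemma 5.**

(a) *$T$ is nonincreasing in each argument and convex in $p$. It is infinite for $p<\operatorname{mmse}(\rho)$ and zero for $p\ge1$.*

(b) *For $\operatorname{mmse}(\rho)\le p<1$, the pair (5) is optimal. Moreover $0<T(\rho,p)\le4e^{-\rho^2/2}$ and $\mathbb E\alpha_{\rho,p}^2\le1-p$.*

(c) *If $0<p\le1$ and $j=\sqrt{2\log(2/p)}\le\rho$, then $T(\rho,p)\le8e^{-(2\rho-j)^2/2}$.*

*Proof.* Conditioning on $X$ and the seed shows that $\hat\varsigma=t$ is optimal for every $\alpha$. The cost is then $4\mathbb E[\alpha^2w]$, and the learning error is $\mathbb E[w+(\alpha-t)^2]$. This gives infeasibility for $p<\mathbb Ew$. For $p\ge1$ take $\alpha=0$. Monotonicity in $p$ is immediate, and convexity follows by randomizing between two rules. An observation with smaller $\rho$ can be simulated by scaling $X$ and adding independent Gaussian noise. This proves (a).

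For (b), the function $\alpha_\lambda=t/(1+\lambda w)$ minimizes $(\alpha-t)^2+\lambda\alpha^2w$ pointwise. Its learning error is

$$
p_\lambda=1-\mathbb E[t^2\psi],\qquad \psi=1-\Big(\frac{\lambda w}{1+\lambda w}\Big)^2 .
$$

This increases continuously and strictly from $\mathbb Ew$ to $1$, so a unique $\lambda$ has $p_\lambda=p$. If $\lambda>0$, every feasible $\alpha$ satisfies $p+\lambda\mathbb E[\alpha^2w]\ge p+\lambda\mathbb E[\alpha_\lambda^2w]$. If $\lambda=0$, feasibility forces $\alpha=t$. Thus $\alpha_\lambda$ is optimal. The bounds on $T$ follow from $0<|\alpha_\lambda|\le1$ almost surely. Finally, $1-p=\mathbb E[2\alpha_\lambda t-\alpha_\lambda^2]\ge\mathbb E\alpha_\lambda^2$.

For (c), take $\hat\varsigma=\operatorname{sign}X$ and $\alpha=\hat\varsigma\,\mathbf 1\{|X|\ge\rho-j\}$. The learning error is $\Phi(-j)+3\Phi(-2\rho+j)\le4\Phi(-j)\le p$. The cost is $16\Phi(-2\rho+j)$. Both bounds use $\Phi(-x)\le e^{-x^2/2}/2$ for $x\ge0$. ∎

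**Lemma 6.** *As $\rho\to\infty$, uniformly for $0\le x\le\sqrt\rho$,*

$$
T(\rho,\Phi(x))\sim\frac{16}e\,\Phi(-2\rho-x).
$$

*Proof.* Take any sequence of such pairs $(\rho,x)$ and fix $y_0\in\mathbb R$. Set

$$
4\lambda=\exp\{2\rho(\rho+x)+y_0\},\qquad y=2\rho(|X|-\rho-x),\qquad f_0=\frac{\phi(x)}{2\rho}.
$$

On its support, $y$ has density $(2\rho)^{-1}\phi(x+y/(2\rho))(1+e^{-2\rho|X|})$. After division by $f_0$, this tends to one pointwise and is at most $2e^{|y|/2}$. Also

$$
\lambda w=e^{y_0-y}\,(1+e^{-2\rho|X|})^{-2},
$$

where the last factor lies in $[1/4,1]$ and tends to one for each fixed $y$.

The learning error satisfies

$$
p_\lambda-\Phi(x)=\mathbb E[\mathbf 1\{y>0\}-\psi]+\mathbb E[w\psi]-\Phi(-2\rho-x).
$$

Since $\psi\le2/(1+\lambda w)$, we have $\mathbb E[w\psi]\le2/\lambda$. The last two terms are therefore $o(f_0)$. The same bound on $\psi$, together with $1-\psi\le(\lambda w)^2$, gives $|\mathbf 1\{y>0\}-\psi|\le Ce^{-|y|}$, with $C$ depending on $y_0$. By dominated convergence,

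$$
\frac{p_\lambda-\Phi(x)}{f_0}\longrightarrow\int_{\mathbb R}\Big[\frac1{(1+e^{y-y_0})^2}-\mathbf 1\{y\le0\}\Big]dy=y_0-1 .
$$

To evaluate the integral, use the antiderivative $y-\log(1+e^y)+(1+e^y)^{-1}$ of $(1+e^y)^{-2}$.

Next, $\lambda w/(1+\lambda w)^2\le Ce^{-|y|}$, and its pointwise limit is a logistic density. Therefore

$$
T(\rho,p_\lambda)=\frac4\lambda\,\mathbb E\frac{t^2\lambda w}{(1+\lambda w)^2}\sim\frac{4f_0}\lambda
=\frac{8e^{-y_0}}\rho\,\phi(2\rho+x)\sim16e^{-y_0}\,\Phi(-2\rho-x).
$$

Eventually $p_\lambda>\Phi(x)$ if $y_0>1$, and $p_\lambda<\Phi(x)$ if $y_0<1$. Use monotonicity in $p$ and let $y_0\to1$ from each side. ∎

### B.2 The least favorable magnitude

Suppose $z\to\infty$ and $\eta\le R^2$. Then $s\asymp z$ and $\kappa\asymp1$. Put $\beta=\kappa\sqrt s$, so that $\beta\phi(u)=1$. The function $x+\beta\Phi(-x)$ is convex on $[0,\infty)$ and stationary at $u$. Together with $\Phi(-u)/\phi(u)\sim1/u$, this gives

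$$
v=\min_{x\ge0}\{x+\beta\Phi(-x)\},\qquad \frac{dv}{d\log\beta}=\frac{\Phi(-u)}{\phi(u)}\sim\frac1u,\qquad v^2=u^2+2+o(1). \tag{7}
$$

In particular $\phi(v)\sim1/(e\beta)$. The normal tail asymptotic now yields

$$
\Sigma(\eta)\sim\frac{8\eta^2}{e^2\kappa s}\exp(-2s-2v\sqrt s). \tag{8}
$$

We have $d\log s/d\log\eta=\kappa$, and $d\log\beta/d\log\eta$ is bounded. Differentiating the definition of $\Sigma$ therefore gives

$$
\frac{d\log\Sigma}{d\log\eta}=-(2+o(1))\,\kappa s . \tag{9}
$$

**Lemma 7.** *Suppose $z\to\infty$ and $\limsup\eta<R^2$, and put $\epsilon=z^{-1/4}$. Then $S(\eta)\sim\Sigma(\eta)$, and*

$$
\sup_{(1+\epsilon/4)\eta\le r^2\le R^2}r^4\,T\big(\rho(r),\epsilon^2\eta/r^2\big)=o(\Sigma(\eta)). \tag{10}
$$

*Proof.* We first prove (10). Write $\rho=\rho(r)$ and $p=\epsilon^2\eta/r^2$. The derivative $d\log\rho^2/d\log r^2=U/(U+r^2)$ is bounded below. Hence $\rho^2\ge s+c_1s^{3/4}$ on the stated range. Also $1/p=kr^2/\sqrt z\le C\rho^2$. Lemma 5(c) applies with $j\le C\sqrt{\log\rho}$ and gives

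$$
k^2r^4\,T(\rho,p)\le\exp\{-2\rho^2+C\rho\sqrt{\log\rho}\}\le\exp\{-2s-c_2s^{3/4}\}.
$$

The last step uses that the middle expression decreases for large $\rho$. By (8), $k^2\Sigma=\exp\{-2s-O(\sqrt{s\log s})\}$. This proves (10).

Now consider the supremum defining $S$. Magnitudes with $r^2\le\eta$ contribute zero. Those covered by (10) contribute $o(\Sigma)$, by monotonicity in $p$. For the remaining magnitudes, $r^4\sim\eta^2$ uniformly, and we can write $r^2=\eta/\Phi(x)$ with $x>0$. Then

$$
\rho^2=\frac s{1-\kappa\Phi(-x)},\qquad
2\rho+x\ge2\sqrt s+x+\beta\Phi(-x)\ge2\sqrt s+v . \tag{11}
$$

Here we used $(1-y)^{-1/2}\ge1+y/2$ and (7). If $x\le s^{1/4}$, Lemma 6 bounds the contribution by $(1+o(1))\Sigma$. If $x>s^{1/4}$, use $T(\rho,\Phi(x))\le T(\sqrt s,\Phi(s^{1/4}))$. Lemma 6 gives the same bound, because $s^{1/4}\ge v$.

For the reverse inequality take $x=u$. Then $\Phi(-u)=O(1/(u\sqrt s))$, so $r^2\sim\eta$ and $r\le R$. Expanding the first identity in (11) gives

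$$
2\rho+u=2\sqrt s+v+O\big(1/(u^2\sqrt s)\big).
$$

The remainder is $o(s^{-1/2})$, so it changes the normal tail by a factor $1+o(1)$. Lemma 6 gives $S\ge(1-o(1))\Sigma$. ∎

**Lemma 8.** *If $z\to z_0\in(Ux_*,\infty)$, then $k^2S(\eta)\to U^2F(z_0/U)\in(0,\infty)$.*

*Proof.* By Lemma 5, $F$ is positive, finite, nonincreasing and convex on $(x_*,\infty)$. It is therefore continuous there. With $\rho=\rho(r)$ and $\gamma=1-\rho^2/k\in[U/(U+R^2),1]$,

$$
k^2r^4\,T(\rho,\eta/r^2)=U^2\gamma^{-2}\rho^4\,T\Big(\rho,\frac{\gamma z}{U\rho^2}\Big).
$$

Fix $x_*<x_1<z_0/U<x_2$. Every fixed $\rho$ is eventually in the allowed range, so $\liminf k^2S\ge U^2F(x_2)$. For $\rho\le k^{1/4}$ we have $\gamma\to1$ uniformly, and the display is at most $(1+o(1))U^2F(x_1)$. For $\rho>k^{1/4}$, the second argument of $T$ exceeds $e^{-\rho^2/2}$. The display is then at most $C\rho^4e^{-\rho^2/2}=o(1)$. Let $x_1$ and $x_2$ tend to $z_0/U$. ∎

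**Lemma 9.** *In regimes (I) and (II), let $\delta=(k^2E)^{1/6}=e^{-\ell/6}$. If $\tilde\eta/\eta=1+O(\delta)$, then $\mathcal M(\tilde\eta)\sim\mathcal M(\eta)$.*

*Proof.* The calibration terms are equivalent because $\limsup\eta<R^2$. In regime (II), apply Lemma 8. In regime (I), replace $S$ by $\Sigma$ using Lemma 7. Along indices with $z\le\ell^2$, equation (9) gives $\log\{\Sigma(\tilde\eta)/\Sigma(\eta)\}=O(\delta\ell^2)\to0$. Along indices with $z>\ell^2$, equation (8) bounds both sign terms by $k^{-2}e^{-c_1\ell^2}=o(N)$. ∎

## C Lower bounds for every feasible learner

### C.1 Sign errors

**Lemma 10.** *Under fixed sampling, $\mathcal R(\eta)\ge S(\eta^+)$, where $\sqrt{\eta^+}=\sqrt\eta+\sqrt{A_{\rm ref}/m}$. If $r^2\operatorname{mmse}(\rho(r))>\eta^+$ for some $r\le R$, then no learner is feasible.*

*Proof.* Take $c=0$, $\tau=U$, $\zeta=0$ and $h=r\varsigma$, with $\varsigma$ a uniform sign. Then $X=M\sqrt{k/(U+r^2)}$ follows the sign problem with $\rho=\rho(r)$. The observational data, cheap responses, diagnostic residuals and seeds are independent of $(X,\varsigma)$. Together they act as a seed.

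For a feasible learner put $\alpha=d/r$. Then

$$
r\|\alpha-\varsigma\|_2\le\|a-\theta\|_2+\|b\|_2\le\sqrt{\eta^+},
$$

which proves the second claim. Given the transcript, $G=2d(r\varsigma-b)-d^2$ has variance $4r^4\alpha^2w$. Every assessor therefore has average risk at least $4r^4\mathbb E[\alpha^2w]\ge r^4T(\rho(r),\eta^+/r^2)$. Take the supremum over $r$. ∎

### C.2 Calibration

**Lemma 11.** *If $kE\to0$ and $\limsup\eta<R^2$, then under fixed sampling $\mathcal R(\eta)\ge(1-o(1))(1-\sqrt\eta/R)^2N$.*

*Proof.* **The prior.** Fix $r\in(\limsup\sqrt\eta,R)$ and $\tau_0\in(L,U)$. Put $V_0=\tau_0+r^2$ and

$$
\sigma^2=\frac{4r^2\tau_0+2\tau_0^2}m+\frac{2V_0^2}n,\qquad
(\dot c,\dot\tau,\dot V)=\frac1{\sigma^2}\Big(\frac{2r\tau_0}m,\ -\frac{2\tau_0^2}m,\ \frac{2V_0^2}n\Big).
$$

This vector is bounded, and

$$
2r\dot c+\dot V-\dot\tau=1,\qquad
\frac{m\dot c^2}{\tau_0}+\frac{m\dot\tau^2}{2\tau_0^2}+\frac{n\dot V^2}{2V_0^2}=\frac1{\sigma^2}. \tag{12}
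$$

Let $\vartheta$ have density $\sqrt k\cos^2(\pi\sqrt k\,\vartheta/2)$ on $|\vartheta|\le k^{-1/2}$. Let $\omega$ be an independent uniform sign. Set

$$
c=\dot c\,\vartheta,\quad \tau=\tau_0+\dot\tau\vartheta,\quad V=V_0+\dot V\vartheta,\quad
\zeta=\frac{1+\omega}2\Delta,\quad h=\sqrt{V-\tau-\zeta}.
$$

These parameters are admissible for large $k$, and $h\to r$ uniformly. By (12), $\partial_\vartheta\theta=1/(2r)+o(1)$ uniformly.

Fix a feasible learner and an assessor with finite maximum risk. Expectations below include the prior, and the remainders do not depend on the chosen pair. The learning and reference constraints give

$$
\|d\|_2=O(1),\qquad \mathbb Ed\ge r-\sqrt\eta-o(1). \tag{13}
$$

**The smooth direction.** Let $J$ be the $\vartheta$-derivative of the log joint density of $(\vartheta,\omega,\mathcal X)$. Then $\mathbb E[J\mid\omega]=0$. Its second moment is the prior information $\pi^2k$ plus the average Fisher information, to which the diagnostics contribute $O(k)$. Since $k\sigma^2\to0$, equation (12) gives $\mathbb EJ^2\sim\sigma^{-2}$.

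At a fixed transcript, $g$ is constant in $\vartheta$ and $\partial_\vartheta G=2d\,\partial_\vartheta\theta$. The prior density vanishes at its endpoints. Integration by parts gives

$$
\mathbb E[(g-G)J]=\mathbb E[2d\,\partial_\vartheta\theta]=\frac{\mathbb Ed}r+o(1). \tag{14}
$$

Fubini's theorem applies because $g-G$, $J$ and $d$ are square integrable.

**The contamination direction.** Put $\bar\omega=\mathbb E[\omega\mid\mathcal X,\vartheta]$, and let $h_\pm$ be the values of $h$ at $\omega=\pm1$. Then

$$
h_--h_+=\frac\Delta{h_-+h_+}=(1+o(1))\frac\Delta{2r}.
$$

Given $\vartheta$, the two data laws differ only in the diagnostic mean. Their total variation distance is $O(\sqrt k\,\Delta)=o(1)$. The average of this distance equals $\mathbb E|\bar\omega|$, so $\bar\omega\to0$ in every $L_j$ with $j<\infty$.

The variable $g-G$ is the sum of $d(h_--h_+)\omega$ and a function of $(\mathcal X,\vartheta)$. Hence

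$$
\mathbb E[(g-G)(\omega-\bar\omega)]=\mathbb E[d(h_--h_+)(1-\bar\omega^2)]=\frac\Delta2\Big(\frac{\mathbb Ed}r+o(1)\Big). \tag{15}
$$

**Combination.** Let $H=\sigma^2J+(\Delta/2)(\omega-\bar\omega)$. Since $\mathbb E[J\omega]=0$ and $\mathbb E[J\bar\omega]=o(1/\sigma)$, we have $\mathbb EH^2\sim\sigma^2+\Delta^2/4$. Cauchy–Schwarz and (13)–(15) give

$$
\mathbb E(g-G)^2\ge\frac{\{\mathbb E[(g-G)H]\}^2}{\mathbb EH^2}
\ge(1-o(1))\Big(1-\frac{\sqrt\eta}r\Big)^2\Big(\sigma^2+\frac{\Delta^2}4\Big).
$$

Divide by $(1-\sqrt\eta/R)^2N$ and take the lower limit in $k$. Then let $r\uparrow R$ and $\tau_0\uparrow U$. ∎

## D Upper bounds with unknown nuisance parameters

All estimates in this appendix are uniform in $q$.

### D.1 Auxiliary estimates

Define

$$
W=\frac{|\hat c-c|+|\hat\tau-\tau|+|\widehat V-V|+\Delta}{\sqrt E},\qquad Y=Q-h^2+2h(\hat c-c).
$$

Clipping gives $|Q-h^2|+|\widetilde V-V|\le C\sqrt E\,W$.

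**Lemma 12.** *If $kE\to0$, then $\mathbb Ee^W=O(1)$, $\|Y\|_4=O(\sqrt E)$ and $\mathbb EY^2\le(1+o(1))N$.*

*Proof.* The statistics $\hat c,\hat\tau,\widehat V$ are independent. The variables $(m-1)\hat\tau/\tau$ and $n\widehat V/V$ are chi-square with $m-1$ and $n$ degrees of freedom. We have $E^{-1/2}\le\min\{\sqrt m,\sqrt{2n}\}$, so the chi-square moment generating function controls their contributions to $\mathbb Ee^W$.

Given the covariates, the unclipped slope error is $N(0,\tau/\sum_iZ_i^2)$. On $\{\sum_iZ_i^2\ge m/2\}$ its variance is at most $2U/m$. The complement has probability at most $e^{-m/16}$, and $|\hat c-c|\le2C_0+1$ always. Thus $\mathbb Ee^{\sqrt m|\hat c-c|}=O(1)$. This proves the first claim, and the second follows from it.

The unclipped slope is unbiased with variance $\tau/(m-2)$. Clipping changes it only when its error exceeds one, and then by at most that error. So $|\mathbb E(\hat c-c)|=O(1/m)$. By independence, the cross term in $\mathbb EY^2$ is $O(E^{3/2})$. Therefore

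$$
\mathbb EY^2\le\Big(\zeta-\frac\Delta2\Big)^2+\frac{2V^2}n+\frac{2\tau^2}{m-1}+\frac{4h^2\tau}{m-2}+O(E^{3/2})\le(1+o(1))N. \qquad ∎
$$

### D.2 Soft abstention in regimes (I) and (II)

**Lemma 13.** *In regimes (I) and (II), Algorithm 1 is eventually feasible and has maximum risk at most $(1+o(1))\mathcal M(\eta')$. In regime (II), the near-zone formula is used whenever $Q>\eta'$.*

*Proof.* Let $\varsigma=\operatorname{sign}h$, with $\varsigma=1$ at $h=0$. Let $\mathcal A$ be generated by the observational and cheap data. Call the rule *active* when $Q>\eta'$, and set $\alpha=t=0$ otherwise. Put

$$
\Gamma=\hat c+\varsigma\xi-\theta=(\hat c-c)+\varsigma(\xi-|h|).
$$

Then

$$
a-\theta=(b-\hat c)+\xi(\alpha-\varsigma)+\Gamma,\qquad
g-G=\underbrace{2Q\alpha(t-\varsigma)}_{B_1}+\underbrace{2\xi\alpha\Gamma}_{B_2}. \tag{16}
$$

Both $(\xi-|h|)^2$ and $\xi\,|\xi-|h||$ are at most $|Q-h^2|$. Since $\hat c-c$ and $\xi$ are bounded,

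$$
\Gamma^2+\xi|\Gamma|\le C\sqrt E\,W. \tag{17}
$$

**Step 1: the rule under the fitted law.** Fix active auxiliary data. Let $\mathbb E^\circ$ denote expectation when $X$ has law $N(\varsigma\rho,1)$, with $\rho$ as in Algorithm 1. The functions $\alpha$ and $t$ are odd in $X$. Their risks under $\mathbb E^\circ$ therefore equal their risks in the sign problem.

Since $\widetilde V\le U+Q$, we have $\rho\ge\rho(\xi)$. Apply Lemmas 7 and 8 at $\eta'$, together with monotonicity of $T$. They show that the values of $T$ used by the algorithm are finite, so the rule is well defined.

In the near zone, $\mathbb E^\circ(\alpha-\varsigma)^2=p$. In the far zone, the triangle inequality bounds the square root of this quantity by $\epsilon\sqrt p+(1-\epsilon)\sqrt p$. In both zones, therefore,

$$
Q\,\mathbb E^\circ(\alpha-\varsigma)^2\le\eta' . \tag{18}
$$

The cost $\mathbb E^\circ B_1^2$ is at most $Q^2T(\rho(\xi),p)$ in the near zone and at most $Q^2T(\rho(\xi),\epsilon^2p)$ in the far zone. By the definition of $S$ and by (10),

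$$
\mathbb E^\circ B_1^2\le S(\eta'). \tag{19}
$$

In regime (I), equation (10) and monotonicity in $p$ also give

$$
\mathbb E^\circ B_1^2=o(S(\eta'))\quad\text{uniformly on }\{Q\ge(1+\epsilon/4)\eta'\}. \tag{20}
$$

**Step 2: change of measure.** Given $\mathcal A$, the true law of $X$ is that of $\varsigma\rho+\mu+\gamma Z$, where $\mu=-\Gamma\sqrt{k/\widetilde V}$ and $\gamma^2=V/\widetilde V$. The log ratio of this density to the fitted density is

$$
-\log\gamma+\tfrac12(\gamma^2-1)Z^2+\gamma\mu Z+\tfrac12\mu^2 .
$$

We have $k\sqrt E=\delta^3$ and $\rho^2\le k$, and $\gamma$ is bounded away from zero and infinity. By (17) and the bound on $|\widetilde V-V|$,

$$
k|\gamma^2-1|+\rho|\mu|+\mu^2\le C\delta^3W .
$$

On $\{|Z|\le\rho/\sqrt\delta\}$ the log ratio is thus at most $C\delta^2W$. Put $\Lambda=e^{C\delta^2W}$. For every function $0\le f\le1$, which may depend on $\mathcal A$,

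$$
\mathbb E[f(X)\mid\mathcal A]\le\Lambda\,\mathbb E^\circ f+e^{-\rho^2/(2\delta)} . \tag{21}
$$

Jensen's inequality and Lemma 12 give $\mathbb E\Lambda^2\le(\mathbb Ee^W)^{2C\delta^2}=1+O(\delta^2)$.

On the active event, $\rho^2\ge c_1z$ and $Q\le C\rho^2/k$. Hence $Q^je^{-\rho^2/(2\delta)}\le Ck^{-j}e^{-c_2z/\delta}$ for $j=0,1,2$. In both regimes $z$ is bounded below, and $k^2S(\eta')\ge e^{-Cz}$ by (8) and Lemmas 7 and 8. It follows that, uniformly on the active event,

$$
e^{-\rho^2/(2\delta)}=o(1),\qquad Qe^{-\rho^2/(2\delta)}=o(\delta\eta),\qquad Q^2e^{-\rho^2/(2\delta)}=o(S(\eta')). \tag{22}
$$

**Step 3: feasibility.** On the inactive event, $Q(\alpha-\varsigma)^2\le\eta'$. On the active event, apply (21) to $f=(\alpha-\varsigma)^2/4$ and use (18) and (22). This gives

$$
\|\xi(\alpha-\varsigma)\|_2^2\le\eta'\,\mathbb E\Lambda+o(\delta\eta)=\eta\,(1-\delta+o(\delta)).
$$

By (17) and the reference bound,

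$$
\|b-\hat c\|_2+\|\Gamma\|_2=O(E^{1/4})=O(\delta^{3/2}k^{-1/2})=o(\delta\sqrt\eta).
$$

Now (16) gives $\|a-\theta\|_2\le\sqrt\eta\,(1-\delta/2+o(\delta))\le\sqrt\eta$.

**Step 4: the two assessment errors.** Apply (21) to $f=\alpha^2(t-\varsigma)^2/4$. With (22) and (19),

$$
\mathbb EB_1^2\le\mathbb E\big[\Lambda\,\mathbf 1_{\rm active}\,\mathbb E^\circ B_1^2\big]+o(S(\eta'))\le(1+o(1))S(\eta'). \tag{23}
$$

For $B_2$, use the identity

$$
2\varsigma\xi\Gamma=Y+2\varsigma(\xi-|h|)(\hat c-c)+(\xi-|h|)^2 .
$$

On the active event, $|\xi-|h||\le|Q-h^2|/\sqrt{\eta'}\le C\sqrt{kE}\,W$. The last two terms are then bounded by $CkEW^2$, whose $L_2$ norm is $o(\sqrt E)$. Thus

$$
\|B_2\|_2\le\|\alpha Y\|_2+o(\sqrt E). \tag{24}
$$

In regime (II) we have $E=o(S(\eta'))$, so (23) and (24) finish the proof.

**Step 5: only one error matters at each parameter.** Assume regime (I). In the near zone, Lemma 5(b) gives $\mathbb E^\circ\alpha^2\le1-p\le\epsilon$. By (21) and (22), $\mathbb E[\alpha^2\mathbf 1_{\rm near}]\to0$. Hölder's inequality and $\|Y\|_4=O(\sqrt E)$ then give $\|\alpha Y\mathbf 1_{\rm near}\|_2=o(\sqrt E)$. In the far zone, $|\alpha|\le1-(1-\epsilon)\sqrt{\eta'}/R$. Therefore

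$$
\|B_2\|_2\le(1-\sqrt{\eta'}/R)\,\|Y\mathbf 1_{\rm far}\|_2+o(\sqrt E). \tag{25}
$$

Chebyshev's inequality gives $\Pr(|Q-h^2|\ge\epsilon\eta'/4)\le Ck^2E/z^{3/2}\to0$. There are two cases.

- If $h^2\le(1+\epsilon/2)\eta'$, the far zone has vanishing probability. By (25) and Hölder's inequality, $\|B_2\|_2=o(\sqrt E)$. Equation (23) bounds $B_1$.
- If $h^2>(1+\epsilon/2)\eta'$, the event $\{Q<(1+\epsilon/4)\eta'\}$ has vanishing probability. Split the middle expression of (23) along this event. Equations (19) and (20), with $\|\Lambda\|_2=O(1)$, give $\mathbb EB_1^2=o(S(\eta'))$. Equation (25) and Lemma 12 give $\|B_2\|_2\le(1+o(1))(1-\sqrt{\eta'}/R)\sqrt N$.

Since $E=O(\mathcal M(\eta'))$, both cases yield $\|g-G\|_2\le(1+o(1))\sqrt{\mathcal M(\eta')}$. ∎

### D.3 Soft thresholding in regime (III)

**Lemma 14.** *In regime (III), $\mathcal R(\eta)\le(1+o(1))(1-\sqrt\eta/R)^2N$.*

*Proof.* Put $y=M-\hat c$, $\mu=\theta-\hat c$ and $\nu=y-\mu=M-\theta$. Set

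$$
r_0=(1-z^{-1/4})\sqrt\eta,\qquad \chi=(1-r_0/|y|)_+,\qquad d=\chi y,\qquad a=b+d,
$$

with $\chi=0$ at $y=0$. Since $a-\theta=(b-\hat c)+(d-y)+\nu$, we have $\|a-\theta\|_2\le r_0+O(k^{-1/2})\le\sqrt\eta$.

The gain can be written as $G=2d(\hat c-b)+\chi(y^2+\mu^2-\nu^2)-d^2$. Report

$$
g=2d(\hat c-b)+\chi(y^2+Q-\widehat L)-d^2,
$$

where $\widehat L=0$ if $k^2E\to\infty$, and $\widehat L=(|y|-\xi)^2$ otherwise. Then

$$
g-G=\chi\{Y-(\hat c-c)^2\}+\chi(\nu^2-\widehat L).
$$

With probability tending to one, $|y|\le R+k^{-1/4}$, and then $\chi\le1-\sqrt\eta/R+o(1)$. Lemma 12 and Hölder's inequality bound the $L_2$ norm of the first term by $(1+o(1))(1-\sqrt\eta/R)\sqrt N$.

It remains to show that the second term has norm $o(\sqrt E)$. If $k^2E\to\infty$, this follows from $\|\nu^2\|_2=O(1/k)$.

Otherwise $\sqrt E\asymp1/k$. We have $(|\mu|-\xi)^2\le|\mu^2-Q|\le CW/k$, so $k(\nu^2-\widehat L)$ is bounded in $L_4$. The event $|\nu|\le r_0/2$ has probability tending to one. On its intersection with $\{\chi>0\}$, the numbers $\mu$ and $y$ have the same sign and $|\mu|\ge r_0/2$. There

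$$
|y|-\xi=\operatorname{sign}(y)\,\nu+(|\mu|-\xi),\qquad
\sqrt k\,\big||\mu|-\xi\big|\le\frac{CW}{\sqrt k\,r_0}.
$$

Since $\sqrt k\,r_0\to\infty$, the variable $k\chi(\nu^2-\widehat L)$ tends to zero in probability. The $L_4$ bound upgrades this to convergence in $L_2$. ∎

## E Proofs of the main results

**Proof of Theorem 1.** By passing to subsequences, assume regime (I) or (III).

In regime (I), both $\eta^+/\eta$ and $\eta'/\eta$ are $1+O(\delta)$. Lemmas 9, 10 and 11 give $\mathcal R(\eta)\ge(1-o(1))\mathcal M(\eta)$. Lemmas 9 and 13 give the matching upper bound. Lemma 7 replaces $S$ by $\Sigma$.

In regime (III), equation (8) gives $\Sigma=o(k^{-2})=o(N)$, and Lemmas 11 and 14 match.

Formula (3) follows from (8), because $k^2\eta^2/(\kappa s)\sim Uz$ when $\eta\to0$. Inequality (6) extends the result to adaptive sampling. ∎

**Proof of Theorem 2.** At $\eta=z^\star/k$ we have $2s=\ell^\star$. By (7),

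$$
v_c^2=\log\frac\ell{4\pi}+2+o(1).
$$

Since $E\asymp N$, we have $\ell^\star=\ell-v_c\sqrt{2\ell}+O(\log\ell)$. Hence

$$
\sqrt s=\sqrt{\ell/2}-\frac{v_c}2+O\Big(\frac{\log\ell}{\sqrt\ell}\Big).
$$

For $\beta=(1-s/k)\sqrt s$, the derivative $d\log\beta/d\log s$ tends to $1/2$, because $s=o(k)$. Moving $s$ from $\ell/2$ to $\ell^\star/2$ therefore changes $\log\beta$ by $-(1+o(1))v_c/\sqrt{2\ell}$. By (7), $v=v_c-(1+o(1))/\sqrt{2\ell}$. It follows that

$$
2v\sqrt s=v_c\sqrt{2\ell}-v_c^2-1+o(1),\qquad
2s+2v\sqrt s=\ell+\log\frac{4U^2\ell E}N-2+o(1).
$$

Substitute this into (8), using $z^\star\sim U\ell/2$ and $e^{-\ell}=k^2E$. The result is $\Sigma(z^\star/k)\sim N$. By (9), adding a fixed $y$ to $z^\star$ multiplies $\Sigma$ by $e^{-2y/U+o(1)}$. Theorem 1 now gives (4).

Part 1 follows from (4) and the monotonicity of $\mathcal R$ in $\eta$. For part 2, note that $z^\star-z_c\sim(U/2)(\ell^\star-\ell)$ and $v_c\sim\sqrt{\log\ell}$. Since $z_c>z^\star$, equation (9) and Theorem 1 give $\mathcal R(z_c/k)\sim N$.

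For part 3, use $z_c-U\ell/2\sim U\ell^2/(4k)$. Then

$$
\Big(\frac{z_c-U\ell/2}{z_c-z^\star}\Big)^2\sim\frac{\ell^3}{8k^2\log\ell}.
$$

So $U\ell/2-z^\star$ tends to $+\infty$ under the first condition and to $-\infty$ under the second. Apply (9) and Theorem 1. ∎

**Proof of Theorem 3.** For $z_0>Ux_*$, combine Lemmas 8, 10 and 13 with $N=o(k^{-2})$.

For $z_0<Ux_*$, choose a fixed $\rho$ with $U\rho^2\operatorname{mmse}(\rho)>z_0$, and set $r^2=U\rho^2/(k-\rho^2)$. Then $\rho(r)=\rho$ and $r\to0$. Since $k\eta^+\to z_0$, eventually $r^2\operatorname{mmse}(\rho)>\eta^+$. Lemma 10 shows that no learner is feasible. The simulator of Appendix A transfers both conclusions to adaptive sampling. ∎

**Proof of Proposition 4.** For the upper bound, take $\widehat A=Q+2(M-\hat c)(\hat c-b)+(\hat c-b)^2$. Then

$$
\widehat A-A=Y-(\hat c-c)^2+2(M-\theta)(\hat c-b).
$$

The last two terms have $L_2$ norms $O(E)$ and $O(\sqrt{E/k})$, the latter by independence. Lemma 12 gives risk at most $(1+o(1))N$.

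For the lower bound, use the prior and test variables of Lemma 11 with $A$ in place of $G$. Identity (14) holds with $d$ replaced by $\theta-b$. Identity (15) holds with $d$ replaced by $c+(h_++h_-)/2-b$. Both replacements are bounded and have mean $r+o(1)$. The final step of that proof gives risk at least $(1-o(1))(\sigma^2+\Delta^2/4)$. Let $r\uparrow R$ and $\tau_0\uparrow U$. The simulator preserves $O$, and hence $A$, so the adaptive case follows. ∎
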